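Claude

*Autonomous unpublished manuscript*

*Article*

# Exact Tests of Finite Group Symmetry with Unknown Affine Parameters Detect Only Central Asymmetry and Chirality of a Density

**Abstract:** A distribution on $\mathbb R^d$, $d\ge2$, is $\mathcal S$-symmetric if some nonsingular affine transformation makes it invariant under the linear group $\mathcal S$. For every finite $\mathcal S$ we find all absolutely continuous alternatives that can be detected by an exact test, that is, a possibly randomized test whose rejection probability is $\alpha$ at every null distribution. They are the laws that are not centrally symmetric, when $-I\in\mathcal S$, and the laws with no orientation-reversing affine symmetry, when $\mathcal S$ has an element of determinant $-1$. Against any other absolutely continuous alternative, every exact or unbiased test has power $\alpha$ at every sample size. Consequently, exact tests consistent against all absolutely continuous alternatives exist precisely for $\{I\}$, $\{\pm I\}$ and, up to conjugacy, two groups in the plane.

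**Keywords:** symmetric distributions; similar tests; bounded completeness; chirality; invariant means

**Classification:** MSC 62G10, 62H15, 62B05, 39B52

## 1. Introduction

Fix $d\ge2$ and a finite group $\mathcal S$ of linear transformations of $\mathbb R^d$. Following Sakhanenko [1], call the law $P$ of a random vector $X$ *$\mathcal S$-symmetric* if $AX$ has an $\mathcal S$-invariant law for some nonsingular affine map $A$. Write $\mathcal E(\mathcal S)$ for the class of such laws. It depends only on the conjugacy class of $\mathcal S$, so we take $\mathcal S\subset O(d)$. The map $A$ is unknown and unrestricted.

**Example 1.** $\mathcal S$ consists of all sign changes of the coordinates.

**Example 2.** $d=2$, and $\mathcal S$ is the rotation group $\mathcal C_k$ or the full symmetry group $\mathcal D_k$ of a regular $k$-gon, $k\ge3$.

**Example 3.** $\mathcal S$ consists of all permutations of the coordinates.

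These are the finite groups considered in [1]. That paper fixes a normalization of $A$, estimates it, and calibrates a supremum statistic by the bootstrap, extending the method of [2]. The resulting level is asymptotic, and the closing section of [1] notes that reliance on the bootstrap may be seen as a disadvantage. We ask whether approximate calibration can be avoided. For which groups is there a consistent test of $P\in\mathcal E(\mathcal S)$ whose null rejection probability is exactly $\alpha$? When there is none, what can an exact test still detect?

If $A$ is known, randomization gives exact tests [3,4], and Huang and Sen [5] have constructed distribution-free signs and ranks for general compact groups. General symmetry models are studied in [6]. With unknown parameters, the usual guarantees are asymptotic. A recent example is the bootstrap test for an unknown orthogonal mirror in [7].

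Nonexistence of exact tests is a question of completeness. The order statistic is complete for the family of all densities [8], and generically for parametric families [9]. The closest result to ours is due to Hoeffding [10]. He showed that bounded completeness survives finitely many linear constraints $\int u_i\,dP=c_i$ if all nontrivial combinations of the $u_i$ are unbounded. For multinomial data, McCormack [11] relates unbiased tests to polynomial descriptions of the null hypothesis. These results do not apply to $\mathcal E(\mathcal S)$, which is a union, over a noncompact group, of convex sets of infinite codimension.

We answer both questions for all finite groups and all $d\ge 2$, for absolutely continuous alternatives. Only two features of $\mathcal S$ matter: whether it contains $-I$, and whether it reverses orientation. For instance, every exact test of threefold rotational symmetry has power $\alpha$ against every density. The negative results concern exact and unbiased tests; they do not exclude conservative tests.

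Section 2 fixes notation and constructs an exact test. Section 3 states the results, and Section 4 works out the case of a triangle. Section 5 contains the proofs, Section 6 the concluding comments, and the Appendix an elementary lemma.

## 2. Notations and Preliminaries

Let $0<\alpha<1$, and let $\mathbb E_P$ denote expectation for an i.i.d. sample from $P$. A *test* is a Borel function $\varphi:(\mathbb R^d)^n\to[0,1]$, interpreted as a rejection probability. It is *exact* (or similar) if $\mathbb E_P\varphi=\alpha$ for all $P\in\mathcal E(\mathcal S)$. It is *unbiased* if $\mathbb E_P\varphi\le\alpha$ on $\mathcal E(\mathcal S)$ and $\mathbb E_Q\varphi\ge\alpha$ for all absolutely continuous $Q\notin\mathcal E(\mathcal S)$. Let $\mathcal E_0(\mathcal S)$ consist of the members of $\mathcal E(\mathcal S)$ that have an infinitely differentiable density with compact support. Put $\rho=\operatorname{diag}(-1,1,\dots,1)$. A *reflection* is a matrix conjugate to $\rho$.

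Let $K(Q)$ be the group of nonsingular affine maps preserving $Q$. The law $Q$ is *centrally symmetric* if $K(Q)$ contains a map $x\mapsto2\theta-x$. It is *achiral* if $K(Q)$ contains a map with negative determinant, and *chiral* otherwise. This is the affine version of the notion surveyed in [12].

Define $\mathcal E^*(\mathcal S)$ as the class of laws $Q$ such that

* $Q$ is centrally symmetric, if $-I\in\mathcal S$;
* $Q$ is achiral, if $\mathcal S\not\subset SO(d)$.

Clearly $\mathcal E(\mathcal S)\subset\mathcal E^*(\mathcal S)$.

**Example 1.1.** For sign changes in odd dimension, $\mathcal E^*(\mathcal S)$ is the class of all centrally symmetric laws, since $\det(-I)=-1$.

**Example 2.1.** The class $\mathcal E^*(\mathcal C_k)$ consists of all laws if $k$ is odd, and of all centrally symmetric laws if $k$ is even. For $\mathcal D_k$, achirality is required in addition.

**Example 3.1.** For permutations, $\mathcal E^*(\mathcal S)$ is the class of all achiral laws.

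We now construct a test for each of the two properties. The construction combines the signs of location-free statistics, as in the triples test [13], with coordinate systems built from the data [14].

In each case we specify a group $\mathcal H$ of affine maps, a homomorphism $\chi:\mathcal H\to\{\pm1\}$, and a frame $\gamma(x_0,\dots,x_d)\in\mathcal H$.

* *Central symmetry.* $\mathcal H$ consists of the maps $y\mapsto\theta+\delta y$, $\delta=\pm1$, and $\chi=\delta$. If $x_1\ne x_0$, the frame is $y\mapsto x_0+\delta y$, where $\delta$ is the sign of the first nonzero coordinate of $x_1-x_0$.
* *Achirality.* $\mathcal H$ is the whole affine group, and $\chi$ is the sign of the determinant. If $x_0,\dots,x_d$ are affinely independent, the frame sends $0,e_1,\dots,e_d$ to these points.

In both cases $\gamma(Ax_0,\dots,Ax_d)=A\gamma(x_0,\dots,x_d)$ for $A\in\mathcal H$. The property to be tested is that $\chi(A)=-1$ for some $A\in K(P)\cap\mathcal H$.

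For a block of observations $X_0,X_1,\dots$ put
$$\gamma=\gamma(X_0,\dots,X_d),\qquad \varepsilon=\chi(\gamma),\qquad W=(\gamma^{-1}X_j)_{j>d}.$$
Set $\varepsilon=0$ and $W=0$ if the frame is undefined. Enumerate as $\psi_1,\psi_2,\dots$ the indicators of rational boxes in the first $k$ entries of $W$, $k\ge1$.

From the sample form $b=\lfloor\sqrt n\rfloor$ disjoint blocks of size $b$, compute $(\varepsilon_i,W_i)$ for each, and let
$$T=\sum_l2^{-l}\Big|\frac1b\sum_{i=1}^b\varepsilon_i\psi_l(W_i)\Big|.\tag{1}$$
The sum is over those $l$ for which the block is long enough. Let $T^*$ be obtained by multiplying the $\varepsilon_i$ by independent fair signs, and let $\mathbb P^*$ denote probability given the data. With $\xi$ independent and uniform on $[0,1]$, reject when
$$\mathbb P^*(T^*>T)+\xi\,\mathbb P^*(T^*=T)\le\alpha.\tag{2}$$
If $b\le d+1$, use $\varphi\equiv\alpha$ instead.

## 3. Main Results

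Throughout, $d\ge2$ and $\mathcal S\subset O(d)$ is finite.

**Theorem 1** *Let $n\ge1$, and let $h$ be a bounded Borel function on $(\mathbb R^d)^n$ with $\mathbb E_Ph=0$ for all $P\in\mathcal E_0(\mathcal S)$. Then $\mathbb E_Qh=0$ for every absolutely continuous $Q\in\mathcal E^*(\mathcal S)$. In particular, every exact test has power $\alpha$ at every such $Q$.*

Thus a statistic that is distribution-free on $\mathcal E_0(\mathcal S)$ keeps its null distribution under all these $Q$. The next theorem shows that there are no other undetectable densities.

**Theorem 2** *There are tests $\varphi_n$ such that $\mathbb E_P\varphi_n=\alpha$ for all $n$ and all $P\in\mathcal E^*(\mathcal S)$, while $\mathbb E_Q\varphi_n\to1$ for every absolutely continuous $Q\notin\mathcal E^*(\mathcal S)$.*

Together the two theorems yield the classification.

**Theorem 3** *The following statements are equivalent.*

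*(i) Some sequence of exact tests is consistent against every absolutely continuous $Q\notin\mathcal E(\mathcal S)$.*

*(ii) For each such $Q$ there is an exact test, for some sample size, whose power at $Q$ differs from $\alpha$.*

*(iii) Either $\mathcal S\subset\{\pm I\}$, or $d=2$ and $\mathcal S$ is conjugate to $\{I,\rho\}$ or $\{\pm I,\pm\rho\}$.*

In Examples 1 and 3, therefore, (i) holds only for $d=2$. In Example 2 it never holds.

**Corollary 1** *Suppose that $\mathcal S\subset SO(d)$ and $-I\notin\mathcal S$. If $h$ is a bounded Borel function, symmetric in its $n$ arguments, and $\mathbb E_Ph=0$ on $\mathcal E_0(\mathcal S)$, then $h=0$ Lebesgue almost everywhere. Hence the order statistic is boundedly complete for $\mathcal E_0(\mathcal S)$.*

**Corollary 2** *Let $\mathcal S\ne\{I\}$. Every unbiased test has power $\alpha$ at every absolutely continuous $Q\in\mathcal E^*(\mathcal S)$. If (iii) fails, a sequence of tests consistent against all absolutely continuous alternatives has only finitely many unbiased members.*

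## 4. Detailed example

Let $d=2$ and $\mathcal S=\mathcal D_3$, the six symmetries of an equilateral triangle. This group contains reflections and does not contain $-I$. For $n\ge16$, a Monte Carlo version of the test in Section 2 runs as follows.

1. Form $b=\lfloor\sqrt n\rfloor$ blocks of $b$ points.
2. In each block, let $B$ be the matrix with columns $X_1-X_0$ and $X_2-X_0$. Record $\varepsilon=\operatorname{sign}\det B$ and $W=(B^{-1}(X_j-X_0))_{j>2}$, with $W=0$ if $B$ is singular.
3. Compute $T$ from (1).
4. Choose $M$ so that $\alpha(M+1)$ is an integer (take $\alpha$ rational), and draw $M$ copies of $T^*$.
5. Reject if $T$ is among the $\alpha(M+1)$ largest of the $M+1$ values, breaking ties at random.

Under the null hypothesis these values are exchangeable, so the test is exact.

The procedure uses only the presence of a mirror and ignores the rotations. By Theorem 1, no exact test can detect a larger class of densities. For example, let $Q$ be uniform on a square. Then $K(Q)$ has order $8$, so $Q\notin\mathcal E(\mathcal D_3)$. But $Q$ is achiral, so every exact or unbiased test of triangular symmetry rejects the square with probability $\alpha$, whatever the sample size. For the subgroup $\mathcal C_3$ the same holds for every density.

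Boundedness of $h$ is essential. If $X$ has mean $\theta$ and covariance matrix $\Sigma$, consider
$$\mathbb E\big[(X-\theta)^T\operatorname{adj}(\Sigma)(X-\theta)\,(X-\theta)\big].$$
This vector is a polynomial in the moments of $X$, so it is the expectation of a polynomial in finitely many observations. It vanishes on $\mathcal E_0(\mathcal C_3)$, because $\mathbb E|Z|^2Z=0$ for a $\mathcal C_3$-invariant $Z$. It is nonzero when the coordinates are independent and nondegenerate and one has a nonzero third central moment. So for large $n$ the order statistic is boundedly complete, but not complete, for $\mathcal E_0(\mathcal C_3)$.

## 5. Proofs

We reduce Theorem 1 to a functional equation on a product of matrix groups. Three classical devices enter its analysis: elimination of summands by finite differences, as in the Darmois–Skitovich theorem [15]; averaging of sums of periodic functions [16]; and contraction by diagonal matrices, as in Mautner's lemma [17]. Everything needed from them is proved below.

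Let $G=\{g\in GL_d(\mathbb R):|\det g|=1\}$ and fix $N\ge1$. For a function $f$ on $G^N$ and $g\in G^N$, put $f^g(x)=f(gx)$. Let $\mathcal Z(\mathcal S)$ be the set of bounded continuous functions $f$ on $G^N$ such that
$$f(ax_1,\dots,ax_N)=f(x_1,\dots,x_N)\quad(a\in G),\qquad\sum_{s\in\mathcal S^N}f^s=0.$$
Summation over cosets shows that $\mathcal Z(\mathcal S)$ increases with $\mathcal S$. By the first condition, it is unchanged when $\mathcal S$ is conjugated.

**Proposition 1** *Let $\mathcal S,\mathcal T\subset O(d)$ be finite groups with $\mathcal S\cap\{\pm I\}\subset\mathcal T$ and $\det\mathcal S\subset\det\mathcal T$. Then $\mathcal Z(\mathcal S)\subset\mathcal Z(\mathcal T)$.*

The proof needs some notation and two lemmas. Let $V=\mathbb R^{d-1}$. For $u,v\in V$ and $t>0$ define
$$\tau(v)=\begin{pmatrix}1&v^T\\0&I\end{pmatrix},\qquad\nu(u)=\begin{pmatrix}1&0\\u&I\end{pmatrix},\qquad a_t=t^{-1/d}\begin{pmatrix}t&0\\0&I\end{pmatrix}.$$
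Let $L\subset G$ be the group of block diagonal matrices $m=\operatorname{diag}(\lambda,C)$, where $\lambda$ is a scalar. It acts on $V$ by $mv:=\lambda (C^{-1})^Tv$. The matrix $a_t$ commutes with $L$, and
$$m\tau(v)m^{-1}=\tau(mv),\qquad a_t\tau(v)a_t^{-1}=\tau(tv),\qquad a_t\nu(u)a_t^{-1}=\nu(u/t).$$
If $m\in L$ is orthogonal, it acts orthogonally on $V$, and $m\nu(u)m^{-1}=\nu(mu)$. All this notation extends coordinatewise to $N$-tuples, with the same $a_t$ in every coordinate.

Let $\mathcal B$ be the space of bounded functions on $G^N$ such that $\sup_x|f(xy)-f(x)|\to0$ as $y$ tends to the identity. Fix a free ultrafilter on the positive integers. For a bounded continuous $\psi$, let $\operatorname{Lim}_t\psi(t)$ be the limit of $k^{-1}\int_1^k\psi(t)\,dt$ along it. This mean is linear and translation invariant, and it agrees with $\lim_{t\to\infty}$ when that limit exists. Define linear operators on $\mathcal B$ by
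$$M_vf(x)=\operatorname{Lim}_tf(\tau(tv)x),\qquad\Phi_gf(x)=\operatorname{Lim}_tf(a_tga_t^{-1}x),\qquad v\in V^N,\ g\in G^N.$$
Since $x^{-1}\nu(u/t)x$ tends to the identity, we have
$$\Phi_{g\nu(u)}f=\Phi_gf,\qquad\Phi_{\tau(v)m\nu(u)}f=(M_vf)^m\quad(m\in L^N).\tag{3}$$

For a linear subspace $U\subset V^N$, let $\mathcal B^U$ consist of the $f\in\mathcal B$ with $f^{\tau(v)}=f$ for all $v\in U$. Let $\mathcal B_k$ be the space of *finite* sums of elements of the spaces $\mathcal B^U$ with $\dim U\ge k$. Then $\mathcal B=\mathcal B_0\supset\mathcal B_1\supset\cdots$, and $\mathcal B_k=\{0\}$ for $k>N(d-1)$. Each $f\in\mathcal B_k$ has a finite decomposition
$$f=\sum_{\dim U=k}f_U+f',\qquad f_U\in\mathcal B^U,\quad f'\in\mathcal B_{k+1}.$$
The class of $f_U$ modulo $\mathcal B_{k+1}$ is called the *$U$-component* of $f$ and is denoted by $[f]_U$.

**Lemma 1** *Components are well defined and linear in $f\in\mathcal B_k$. They all vanish if and only if $f\in\mathcal B_{k+1}$. The operations $f\mapsto M_vf$ and $f\mapsto f^m$, $m\in L^N$, preserve every $\mathcal B_k$. For $g=\tau(v)m\nu(u)$,*
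$$[\Phi_gf]_U=\begin{cases}([f]_{mU})^m,&v\in mU,\\0,&v\notin mU.\end{cases}\tag{4}$$

**Proof.** The operator $M_v$ commutes with translations by $\tau(V^N)$. So it maps $\mathcal B^U$ into $\mathcal B^{U+\mathbb Rv}$, and it is the identity on $\mathcal B^U$ if $v\in U$. If $v_1,\dots,v_k$ is a basis of $U$, it follows that $M_{v_1}\cdots M_{v_k}f\equiv f_U$ modulo $\mathcal B_{k+1}$. This proves the assertions about components. The map $f\mapsto f^m$ takes $\mathcal B^{mU}$ onto $\mathcal B^U$, and the remaining assertions follow from (3). ∎

The next lemma is the main step.

**Lemma 2** *Take $r=I$ if $\mathcal S\subset SO(d)$; otherwise take any $r\in\mathcal S$ with $\det r=-1$. Let $\mathcal R$ be the group generated by $r$ and $\mathcal S\cap\{\pm I\}$. Then $\mathcal Z(\mathcal S)=\mathcal Z(\mathcal R)$.*

**Proof.** The matrix $r$ has a real eigenvector. After an orthogonal conjugation we may therefore assume that $\mathcal R\subset L$.

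Let $f\in\mathcal Z(\mathcal S)$; we must show that $f\in\mathcal Z(\mathcal R)$. Consider the functions $x\mapsto\int f(xy)\psi(y)\,dy$, with $dy$ a Haar measure and $\psi$ continuous of compact support. They lie in $\mathcal Z(\mathcal S)\cap\mathcal B$ and approximate $f$ pointwise. So we may assume $f\in\mathcal B$.

Put $F=\sum_{\sigma\in\mathcal R^N}f^\sigma$. Then $F^\sigma=F$ for $\sigma\in\mathcal R^N$, $F^{a_t}=F$, and $\sum_{s\in\mathcal S^N}F^s=0$. Consequently, for all $g\in G^N$,
$$\Phi_{\sigma g}F=\Phi_gF\quad(\sigma\in\mathcal R^N),\qquad\sum_{s\in\mathcal S^N}\Phi_{sg}F=0.\tag{5}$$
The summand $f^\sigma$ is invariant under left translation by both $\tau(D_\sigma)$ and $\nu(D_\sigma)$, where
$$D_\sigma=\sigma^{-1}D,\qquad D=\{(v,\dots,v):v\in V\}.$$

Suppose that $F\ne0$. Let $k$ be the largest integer with $F\in\mathcal B_k$, and let $\mathcal U$ be the set of $k$-dimensional subspaces $U$ with $[F]_U\ne0$. This set is finite, nonempty and stable under $\mathcal R^N$. We derive a contradiction in four steps.

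*Step 1. Every $U\in\mathcal U$ contains some $D_\sigma$.*

Otherwise choose $v_\sigma\in D_\sigma\setminus U$ for each $\sigma$. The product of the operators $1-M_{v_\sigma}$, in any order, annihilates each $f^\sigma$, because the factors preserve $\mathcal B^{D_\sigma}$ and one of them vanishes on it. So the product annihilates $F$. By Lemma 1, however, each factor leaves $U$-components unchanged. This contradicts $[F]_U\ne0$.

*Step 2. For a partition $\pi$ of $\{1,\dots,N\}$, let $U_\pi\subset V^N$ consist of the tuples that are constant on each block. Every $U\in\mathcal U$ equals $\sigma^{-1}U_\pi$ for some $\pi$ and some $\sigma\in\mathcal R^N$.*

For $y,z\in V$ with $c=1+\langle y,z\rangle\ne0$, matrix multiplication gives
$$\nu(y)\tau(z)=\tau(z/c)\,m(y,z)\,\nu(y/c),\qquad m(y,z)=\operatorname{diag}(1/c,\ I+yz^T).\tag{6}$$
Moreover $m(y,z)^{-1}(z/c)=z+\langle y,z\rangle z$. For $w\in U$ and $u\in V^N$ put
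$$\Psi_w(u)=\Phi_{\nu(u)\tau(w)}F,\qquad\beta_w(u)=(\langle u_j,w_j\rangle w_j)_{j\le N}.$$
By (4) and (6), provided that all the numbers $1+\langle u_j,w_j\rangle$ are nonzero,
$$[\Psi_w(0)]_U=[F]_U,\qquad[\Psi_w(u)]_U=0\ \text{ if }\beta_w(u)\notin U.\tag{7}$$
We also have $\Psi_w=\sum_\sigma\Psi^\sigma_w$, where $\Psi_w^\sigma(u)=\Phi_{\nu(u)\tau(w)}f^\sigma$. Write $\Delta_{u'}\Psi(u)=\Psi(u+u')-\Psi(u)$. The invariance of $f^\sigma$ under $\nu(D_\sigma)$ gives
$$\Delta_{u'}\Psi_w^\sigma=0\quad\text{for }u'\in D_\sigma.\tag{8}$$

We use the following observation twice.

(∗) Let $\Xi\subset\mathcal R^N$, and suppose $\beta_w(D_\sigma)\not\subset U$ for all $\sigma\in\Xi$. Then there are arbitrarily small $u_\sigma\in D_\sigma$ such that $u_\Theta:=\sum_{\sigma\in\Theta}u_\sigma$ satisfies $\beta_w(u_\Theta)\notin U$ for every nonempty $\Theta\subset\Xi$.

Indeed, each $\Theta$ excludes only a proper linear subspace of $\prod_{\sigma\in\Xi}D_\sigma$.

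We claim that some $\sigma$ satisfies $\beta_w(D_\sigma)\subset U$ for all $w\in U$. If not, then for each $\sigma$ this inclusion holds only on a proper algebraic subset of $U$. So a single $w\in U$ violates it for all $\sigma$. Apply (∗) with $\Xi=\mathcal R^N$. By (8),
$$0=\Big(\prod_\sigma\Delta_{u_\sigma}\Big)\Psi_w(0)=\sum_{\Theta}\pm\Psi_w(u_\Theta).$$
By (7), the $U$-component of the right side is $\pm[F]_U\ne0$. This proves the claim.

For this $\sigma$ put $U'=\sigma U\in\mathcal U$. Since $\beta_{\sigma w}(\sigma u)=\sigma\beta_w(u)$, we have $\beta_w(D)\subset U'$ for all $w\in U'$. Polarization gives
$$\big(\langle y,w_j\rangle w_j'+\langle y,w_j'\rangle w_j\big)_j\in U'\qquad(y\in V;\ w,w'\in U').\tag{9}$$
By induction on the degree, (9) implies that $(p(w_j)w_j)_j\in U'$ for every $w\in U'$ and every polynomial $p$ on $V$.

By Step 1, $U'\supset D_\kappa$ for some $\kappa\in\mathcal R^N$. Call $i$ and $j$ equivalent if $\kappa_i$ and $\kappa_j$ act identically on $V$. Take $w=(\kappa_j^{-1}v)_j$ with $v$ outside a finite union of proper subspaces, so that $w_i=w_j$ only for equivalent indices. Choose $p$ equal to $1$ at $w_i$ and to $0$ at the other values of $w$. Then $U'$ contains the tuple equal to $\kappa_i^{-1}v$ on the class of $i$ and to $0$ elsewhere. These $v$ span $V$, so $U'\supset D$.

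Now let
$$\mathcal A=\{c\in\mathbb R^N:(c_jv)_j\in U'\text{ for all }v\in V\}.$$
This linear space contains $(1,\dots,1)$. Taking $w'=(v,\dots,v)$ in (9) shows that $(\langle y,w_j\rangle)_j\in\mathcal A$ for all $y\in V$ and $w\in U'$. Hence $U'=\mathcal A\otimes V$. Taking $w=(c_jv)_j$, $w'=(c'_jv)_j$ and $y=v$ shows that $\mathcal A$ is closed under coordinatewise multiplication. A unital subalgebra of $\mathbb R^N$ consists of the vectors constant on the blocks of a partition. Thus $U'=U_\pi$ for some $\pi$.

From now on fix $U=U_\pi\in\mathcal U$.

*Step 3. If $m\in L^N$ is constant on the blocks of $\pi$, and $\det m_j\in\det\mathcal S$ for all $j$, then $([F]_U)^m=[F]_U$.*

Fix a block $J$. For $y\in V$, let $y_J$ be the tuple equal to $y$ on $J$ and to $0$ elsewhere. For $m\in L$, let $m_J$ equal $m$ on $J$ and $I$ elsewhere. Note that $m_JU=U$. The $m\in L$ with $([F]_U)^{m_J}=[F]_U$ form a group $H$. It contains $r$, because $F^{r_J}=F$. It suffices to prove that $H\supset L\cap SL_d(\mathbb R)$.

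Call $z\in V\setminus\{0\}$ *admissible* if elements of $\mathcal R$ that act differently on $V$ take different values at $z$. This excludes only finitely many proper subspaces. Let $z$ be admissible, put $w=z_J\in U$, and take $y\in V$ with $1+\langle y,z\rangle\ne0$.

Let $\Xi$ consist of those $\sigma\in\mathcal R^N$ for which the $\sigma_j$, $j\in J$, do not all act identically on $V$. For $j\in J$, the $j$th entry of $\beta_w((\sigma_i^{-1}v)_i)$ is $\langle v,\sigma_jz\rangle z$. If $\sigma\in\Xi$, this entry varies with $j\in J$ for a suitable $v$. So (∗) applies to $\Xi$.

By (3), $\Psi_w^\sigma(u)$ depends only on $(u_j)_{j\in J}$. If $\sigma\notin\Xi$, then $y_J$ agrees on $J$ with an element of $D_\sigma$, and so $\Delta_{y_J}\Psi_w^\sigma=0$. Together with (8), this yields
$$\Delta_{y_J}\Big(\prod_{\sigma\in\Xi}\Delta_{u_\sigma}\Big)\Psi_w(0)=0.$$
Choose the $u_\sigma$ by (∗), small enough for (6) to apply to every term of this expression. Since $\beta_w(y_J)\in U$, (7) shows that $\Psi_w(u_\Theta)$ and $\Psi_w(y_J+u_\Theta)$ have zero $U$-component when $\Theta\ne\emptyset$. Therefore $[\Psi_w(y_J)]_U=[F]_U$. By (4) and (6), this says that $m(y,z)\in H$.

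Choose a basis $z_1,\dots,z_{d-1}$ of admissible vectors. In the dual basis, the invertible matrices $I+yz_i^T$ are all the invertible matrices that differ from $I$ only in column $i$. Such matrices generate $GL(V)$. The map $C\mapsto\operatorname{diag}(1/\det C,C)$ is an isomorphism of $GL(V)$ onto $L\cap SL_d(\mathbb R)$, and it sends $I+yz^T$ to $m(y,z)$. This completes the step.

*Step 4. The contradiction.*

For $v\in V$ write $\hat v=(1,-v^T)^T\in\mathbb R^d$. A matrix $g\in G$ factors as $\tau(v)m\nu(u)$ whenever its lower right block is invertible, that is, whenever $(g^{-1})_{11}\ne0$. In that case the first row of $g^{-1}$ is proportional to $\hat v^T$. For orthogonal $s$, the first row of $(s\tau(z))^{-1}$ is $(s\hat z)^T$.

Choose $z\in V$ so that $s\hat z$ has a nonzero first coordinate for every $s\in\mathcal S$, and so that $\hat z$ is not an eigenvector of any $s\in\mathcal S\setminus\{\pm I\}$. This excludes only finitely many proper affine subspaces of $V$. Put $w=(z,\dots,z)$. For every $s\in\mathcal S^N$ we then have
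$$s\tau(w)=\tau(v_s)m_s\nu(u_s),\qquad \widehat{v_{s,j}}\ \text{ proportional to }\ s_j\hat z.$$
Also $v_{\sigma s}=\sigma v_s$ for $\sigma\in\mathcal R^N$. By (5),
$$\sum_{s\in\mathcal S^N}[\Phi_{s\tau(w)}F]_U=0.\tag{10}$$
Let $\mathcal S_\pi$ consist of the elements of $\mathcal S^N$ that are constant on the blocks of $\pi$.

Suppose the term indexed by $s$ in (10) is nonzero. By (4), $v_s\in m_sU$ and $m_sU\in\mathcal U$. By Step 2, $\sigma m_sU_\pi=U_{\pi'}$ for some $\sigma\in\mathcal R^N$ and some $\pi'$. The map $\sigma m_s$ acts invertibly in each coordinate, so it preserves supports of tuples. The blocks of $\pi$ are the minimal supports of nonzero elements of $U_\pi$, and likewise for $\pi'$. Hence $\pi'=\pi$ and $v_{\sigma s}\in U_\pi$.

For $i,j$ in the same block, $\sigma_is_i\hat z$ and $\sigma_js_j\hat z$ are therefore proportional. By the choice of $z$, this forces $\sigma_is_i=\pm\sigma_js_j$. The minus sign can occur only if $-I\in\mathcal S$, and then $-I\in\mathcal R$. Thus $s\in\mathcal R^N\mathcal S_\pi$.

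Conversely, let $s=\sigma s'$ with $\sigma\in\mathcal R^N$ and $s'\in\mathcal S_\pi$. By (5), the terms indexed by $s$ and $s'$ coincide. Both $v_{s'}$ and $m_{s'}$ are constant on blocks, and $\det m_{s',j}=\det s'_j$. By (4) and Step 3, the term equals $[F]_U$.

So (10) reads $|\mathcal R^N\mathcal S_\pi|\,[F]_U=0$, contrary to $U\in\mathcal U$. Hence $F=0$, that is, $f\in\mathcal Z(\mathcal R)$. ∎

**Proof of Proposition 1.** Call the pair $(\mathcal S\cap\{\pm I\},\det\mathcal S)$ the *type* of $\mathcal S$. Two nested finite groups of the same type have the same $\mathcal Z$: apply Lemma 2 to both, with $r$ taken from the smaller one.

Put $Z=\mathcal S\cap\{\pm I\}$. Let $\mathcal S^\circ=Z$ if $\mathcal S\subset SO(d)$, and $\mathcal S^\circ=\langle\rho,Z\rangle$ otherwise. The assumptions give $\mathcal S^\circ\subset\mathcal T^\circ$. It is therefore enough to show that $\mathcal Z(\mathcal S)=\mathcal Z(\mathcal S^\circ)$ for every $\mathcal S$. If $\mathcal S\subset SO(d)$, this is Lemma 2. Otherwise take $r\in\mathcal S$ with $\det r=-1$.

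Suppose first that $-I\in\mathcal S$ or $r^2=I$. Choose a unit vector $e$ with $re=-e$. The reflection $\rho'=I-2ee^T$ commutes with $r$. All groups in the chain
$$\mathcal S\supset\langle r,Z\rangle\subset\langle r,\rho',Z\rangle\supset\langle\rho',Z\rangle$$
are finite and have the same type. This is clear if $-I\in\mathcal S$. If not, the third group is $\{I,r,\rho',r\rho'\}$, and it omits $-I$ because $d\ge2$ and $r\rho'e=e$. The last group is conjugate to $\mathcal S^\circ$, as required.

Suppose next that $-I\notin\mathcal S$ and $r^2\ne I$. Put $r$ in its real normal form. Let $q$ act as a reflection on each rotation plane and as the identity on the real eigenspaces. Then $q$ is an orthogonal involution and $qrq=r^{-1}$. No element of $q\langle r\rangle$ commutes with $r$. So the finite group $\langle r,q\rangle=\langle r\rangle\cup q\langle r\rangle$ omits $-I$, and
$$\mathcal Z(\mathcal S)=\mathcal Z(\langle r\rangle)=\mathcal Z(\langle r,q\rangle).$$
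One of the involutions $q$ and $qr$ has determinant $-1$, so the first case applies to $\langle r,q\rangle$. ∎

**Proof of Theorem 1.** We may symmetrize $h$ in its arguments. The class $\mathcal E_0(\mathcal S)$ is affine invariant, so by Lemma 3(a) of the Appendix we may also assume that $K(Q)$ is a compact subgroup of $O(d)$.

If $-I\in\mathcal S$, then $-I\in K(Q)$. If $\mathcal S\not\subset SO(d)$, then $K(Q)$ has an element of determinant $-1$. The closed group generated by this element is the product of a torus and a finite abelian group. Elements of finite order are dense in it, so one of them has determinant $-1$. In all cases $K(Q)$ contains a finite group $\mathcal T$ satisfying the assumptions of Proposition 1.

Let $p_1,\dots,p_n$ be smooth, compactly supported, $\mathcal S$-invariant densities, and let $a\in G$. By hypothesis, the homogeneous polynomial
$$(t_1,\dots,t_n)\mapsto\int h(ax_1,\dots,ax_n)\prod_{i=1}^n\Big(\sum_{j=1}^n t_jp_j(x_i)\Big)dx$$
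vanishes for positive $t_j$, hence identically. Its coefficient of $t_1\cdots t_n$ gives
$$\int h(ax_1,\dots,ax_n)\prod_{j=1}^np_j(x_j)\,dx=0.\tag{11}$$
By approximation in $L_1$, (11) holds for all $\mathcal S$-invariant densities.

Let $Y_1,\dots,Y_n$ be i.i.d. with law $Q$. Put $N=n+1$ and
$$f(g_0,\dots,g_n)=\mathbb E\,h(g_0^{-1}g_1Y_1,\dots,g_0^{-1}g_nY_n),\qquad g_j\in G.$$
This function is bounded and is unchanged when all $g_j$ are multiplied on the left by the same matrix. It is continuous, because $Q$ has a density and so the law of $gY_1$ is continuous in $g$ in total variation.

Fix $s_0\in\mathcal S$. The average of $f(s_0g_0,\dots,s_ng_n)$ over $s_1,\dots,s_n\in\mathcal S$ has the form (11). Here $a=(s_0g_0)^{-1}$, and $p_j$ is the average over $s\in\mathcal S$ of the densities of $sg_jY_j$. Hence $f\in\mathcal Z(\mathcal S)\subset\mathcal Z(\mathcal T)$. Since $\mathcal T$ preserves $Q$, evaluation at the identity gives
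$$0=\sum_{t\in\mathcal T^{n+1}}f(t)=|\mathcal T|^{n+1}\,\mathbb E_Qh.$$
For the assertion about tests, take $h=\varphi-\alpha$. ∎

**Proof of Theorem 2.** Consider either test of Section 2. Suppose that $A\in K(P)\cap\mathcal H$ has $\chi(A)=-1$. Applying $A$ to a block preserves its law and changes $(\varepsilon,W)$ into $(-\varepsilon,W)$. Given all the pairs $(|\varepsilon_i|,W_i)$, the nonzero $\varepsilon_i$ are therefore independent fair signs, and $T$ has the same conditional law as $T^*$. The left side of (2) is then uniform on $[0,1]$, so the rejection probability is $\alpha$.

Now let $Q$ be absolutely continuous, with no such $A$. Consider an infinite block. Its frame $\gamma$ is defined almost surely. Given $\gamma$, the entries of $W$ are i.i.d. with the image law $\gamma^{-1}Q$, and their empirical measures converge weakly to this law almost surely.

The sets
$$\mathcal O_\pm=\{A^{-1}Q:A\in\mathcal H,\ \chi(A)=\pm1\}$$
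are disjoint by assumption. They are $\sigma$-compact in the weak topology, hence Borel. Thus $\varepsilon$ is almost surely a measurable function of $W$. The measures $\mathbb P(W\in\cdot\,,\varepsilon=1)$ and $\mathbb P(W\in\cdot\,,\varepsilon=-1)$ are then mutually singular, and their masses sum to one. So they differ on some rational box, which means that $\mathbb E\,\varepsilon\psi_l(W)\ne0$ for some $l$.

By the law of large numbers, $T$ exceeds a positive constant with probability tending to one. On the other hand, the conditional mean of $T^*$ is at most $b^{-1/2}$. By Markov's inequality, the left side of (2) is at most $b^{-1/2}/T$, which tends to zero in probability. The test is therefore consistent against $Q$.

If the definition of $\mathcal E^*(\mathcal S)$ imposes one property, use the corresponding test. If it imposes both, apply the two tests independently to disjoint halves of the sample, each at level $1-\sqrt{1-\alpha}$, and reject if either rejects. If it imposes neither, take $\varphi_n\equiv\alpha$. ∎

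**Proof of Theorem 3.** Under (iii), every absolutely continuous $Q\in\mathcal E^*(\mathcal S)$ belongs to $\mathcal E(\mathcal S)$. This is immediate for $\mathcal S\subset\{\pm I\}$. For the two planar groups it follows from Lemma 3(a), since every element of $O(2)$ with determinant $-1$ is a reflection. Theorem 2 now gives (i). Clearly (i) implies (ii).

Assume (ii). Let $\mathcal T$ be any group satisfying the assumptions of Proposition 1. By Lemma 3(b), there is an absolutely continuous $Q$ with $K(Q)=\mathcal T$. Then $Q\in\mathcal E^*(\mathcal S)$, so Theorem 1 and (ii) force $Q\in\mathcal E(\mathcal S)$. Passing to linear parts, we see that $\mathcal S$ is conjugate to a subgroup of every such $\mathcal T$.

First take $\mathcal T=\mathcal S^\circ$. It follows that either $\mathcal S\subset\{\pm I\}$, or $\mathcal S$ is conjugate to $\{I,\rho\}$ or $\{\pm I,\pm\rho\}$. To exclude the last two possibilities for $d\ge3$, it suffices to find a finite $\mathcal T$ that contains $-I$ and an element of determinant $-1$, but no reflection.

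For odd $d$, take $\mathcal T=\{\pm I\}$. For even $d\ge4$, take $\mathcal T=\langle-I,r\rangle$, where $r=\operatorname{diag}(1,-1,R,\dots,R)$ and $R$ is the planar rotation by $\pi/2$. The elements $\pm r^k$ have nonreal eigenvalues for odd $k$ and determinant $1$ for even $k$. None is a reflection. ∎

**Proof of Corollary 1.** Here $\mathcal E^*(\mathcal S)$ contains every law, so Theorem 1 gives $\mathbb E_Qh=0$ for all absolutely continuous $Q$. The argument leading to (11) yields $\int h\prod_jp_j(x_j)\,dx=0$ for arbitrary densities $p_j$. Hence $h=0$ almost everywhere. ∎

**Proof of Corollary 2.** Let $\varphi$ be unbiased, and let $P\in\mathcal E_0(\mathcal S)$ have density $p$. Take the law of Lemma 3(b) with trivial symmetry group. For $0<\eta<1$, let $Q_\eta$ be a shifted and rescaled copy of it on a ball disjoint from the support of $P$. Make the ball so small that the density of $\eta Q_\eta$ exceeds $\sup p$ throughout it.

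Put $P_\eta=(1-\eta)P+\eta Q_\eta$. By Lemma 3(a), the elements of $K(P_\eta)$ preserve volume, so they preserve the density of $P_\eta$. They therefore preserve the ball and $Q_\eta$. Thus $K(P_\eta)$ is trivial, and $P_\eta\notin\mathcal E(\mathcal S)$.

Unbiasedness gives $\mathbb E_{P_\eta}\varphi\ge\alpha$. Letting $\eta\to0$ and using $\mathbb E_P\varphi\le\alpha$, we get $\mathbb E_P\varphi=\alpha$. Theorem 1, applied to $\varphi-\alpha$, proves the first assertion. If (iii) fails, the proof of Theorem 3 supplies an absolutely continuous law in $\mathcal E^*(\mathcal S)\setminus\mathcal E(\mathcal S)$, and the second assertion follows. ∎

## 6. Conclusion

For a finite group and a completely unknown affine transformation, we have determined which absolutely continuous alternatives exact tests can detect. Apart from the four cases in Theorem 3, a test consistent against all such alternatives can be neither exact nor unbiased for large $n$. The use of approximate calibration, such as the bootstrap, thus reflects a property of the hypothesis itself.

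The freedom of the linear part of $A$ is essential to the proof. If only a translation is unknown, as in the treatment of sign changes in [1], the differences within a block are jointly $\mathcal S$-invariant, and randomization applies to them. We have not treated other restrictions on $A$, singular alternatives, or infinite compact groups. The test of Theorem 2 was designed to settle existence, and we make no claim about its efficiency.

## 7. Appendix

**Lemma 3** *(a) If $Q$ is absolutely continuous, then $K(Q)$ is compact, and an affine change of coordinates makes it a subgroup of $O(d)$.*

*(b) For every finite group $\mathcal T\subset O(d)$ there is a law $Q$ with $K(Q)=\mathcal T$ whose density is supported on the unit ball and bounded away from zero there.*

**Proof.** (a) Let $X$ have law $Q$, and suppose that $A_k\in K(Q)$ is an unbounded sequence. Along a subsequence, $A_k/\|A_k\|$ converges to a nonzero affine map $B$. Since $A_kX$ always has law $Q$, we get $BX=0$ almost surely. This is impossible for a law with a density.

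So $K(Q)$ is bounded. As it is closed under inversion, its limit points are nonsingular, and they preserve $Q$. Hence $K(Q)$ is compact. Averaging over its Haar measure produces a fixed point and an invariant inner product.

(b) Choose $x$ with $|x|=1/2$ and $0<\delta<1/4$ so that $|tx-x|>4\delta$ for all $t\in\mathcal T\setminus\{I\}$. Choose a basis $x_1,\dots,x_d$ of $\mathbb R^d$ with $|x_i-x|<\delta$. The points $tx_i$ are distinct. Surround them by disjoint balls of a common small radius inside the unit ball. Let the density be proportional to $i+1$ on the balls centered at the points $tx_i$, $t\in\mathcal T$, and to $1$ on the rest of the unit ball. Then $\mathcal T\subset K(Q)$.

Any $A\in K(Q)$ preserves the unit ball, so it is orthogonal. It also preserves the level sets of the density, so $Ax_i=t_ix_i$ for some $t_i\in\mathcal T$. Now
$$|t_ix-t_jx|\le2\delta+|Ax_i-Ax_j|\le4\delta,$$
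so all the $t_i$ coincide. Hence $A\in\mathcal T$. ∎
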